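# The Price of High Probability in Noise-Adaptive Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized bandit algorithms are often known to adapt to the noise level only in expectation, and the usual conversion to a high-probability bound adds a $\sqrt T$ term that erases the adaptivity. We determine when such a loss is real. Consider any stochastic contextual bandit problem, possibly with side observations, that has adversarial contexts, $K$ actions and expected regret $V$. We prove that regret
$$\widetilde{\mathcal O}\big(\min\{V/\delta,\ KV,\ V+(VT)^{1/3}\}\big)$$
is attainable with probability $1-\delta$. We also prove that all three terms are optimal up to logarithmic factors, even for deterministic rewards. Thus high probability is almost free with two actions, whereas with many actions it can raise the regret from a constant to $\widetilde\Omega(T^{1/3})$. The upper bounds come from two black-box reductions. When the rewards can be learned by online regression, one of them turns a variance-dependent bound in expectation into a high-probability one, without knowing the bound or the variances.

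## 1 Introduction

A contextual bandit algorithm is noise-adaptive if its regret scales with the total reward variance $\Lambda=\sum_{t=1}^T\sigma_t^2$ in place of the horizon $T$. Its regret is then of order $\sqrt T$ under constant noise and nearly constant under deterministic rewards. For optimistic algorithms, such bounds come from confidence sets and hold with high probability (Zhao et al., 2023). Many analyses of Thompson sampling (TS) and its variants control only the expectation (Russo and Van Roy, 2014; Zhang, 2022; Li and Gu, 2025).

Xu, Min and Wang (2023) pointed out a tension between the two kinds of guarantee. Their algorithm `LinVDTS` has expected regret $\widetilde{\mathcal O}(d^{3/2}(1+\sqrt\Lambda))$ in $d$-dimensional linear bandits, but their high-probability bound has an extra $\sqrt T$. They observed that fluctuations caused by the algorithm's own randomness need not shrink with the noise, and they removed the term by switching to a stratified elimination algorithm. This leaves a basic question. *Can a problem admit small regret in expectation and yet admit no algorithm with comparable regret at high probability?*

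In supervised learning, one boosts confidence by training several copies of an algorithm and validating them. Here regret is never observed, and different copies act on different contexts. Their cumulative rewards can differ by $\sqrt T$ even when there is no noise and every copy plays optimally.

We answer the question for general contextual bandits. We first show that among many interleaved copies of an algorithm, all but logarithmically many behave as the expected bound predicts. We then give two rules for deciding which copy plays. Each prevents *every* small set of copies from causing much more than half of the regret, so the failing copies never need to be identified.

**Main contributions.**

- We introduce `Trim` (Algorithm 1). With $K$ actions, or $K$ linear features, it converts expected regret $V$ into high-probability regret $\widetilde{\mathcal O}(KV)$. There is no additive term and no dependence on the function class, and the rule never reads a reward.

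- We introduce `BetterHalf` (Algorithm 2), which attains $\widetilde{\mathcal O}(V+(VT)^{1/3})$ for arbitrary action sets. Given an online regression method with regret $\rho$, it converts an expected bound $C(1+\sqrt\Lambda)$ into $\widetilde{\mathcal O}(C(1+\sqrt\Lambda)+\sqrt\rho)$. In linear bandits $\rho=\mathcal O(d\log T)$, so the $\sqrt T$ term can be removed for every base algorithm.

- We prove a matching lower bound against all algorithms. The worst-case high-probability regret is therefore $\widetilde\Theta(\min\{V/\delta,KV,V+(VT)^{1/3}\})$ (Theorem 6.2). In particular, nothing improves on Markov's inequality by more than logarithmic factors until one of our reductions does.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\mathbf u\|_{\mathbf G}^2=\mathbf u^{\mathsf T}\mathbf G\mathbf u$. The symbols $\lesssim$ and $\mathcal O$ hide universal constants, and a tilde also hides powers of $\log(T/\delta)$. Throughout, $T\ge2$, $\delta\in(0,1/4]$, and
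$$J=\lceil2\log_2T\rceil+1,\qquad \ell=\lceil\log(8J/\delta)\rceil .$$

## 2 Related work

**Variance-dependent regret.** Zhao et al. (2023) obtained $\widetilde{\mathcal O}(d+d\sqrt\Lambda)$ for linear bandits with unknown variances, and Jia et al. (2024) studied general function classes. Li and Gu (2025) proved a variance-dependent expected bound for Feel-Good TS. Li, Zhao and Gu (2026) proved high-probability bounds of order $\sqrt T$ for Feel-Good TS and left the variance-dependent case open. We wrap the base algorithm, so we make no claim about its tail when it is run alone.

**Boosting confidence and combining algorithms.** Repetition and validation is classical (Haussler et al., 1991). The closest upper bound is due to Cutkosky, Das and Purohit (2020), who duplicate a bandit algorithm $\mathcal O(\log(1/\delta))$ times and combine the duplicates with an optimistic master. Their method, like other combiners (Agarwal et al., 2017; Pacchiano et al., 2020), is designed mainly for rates of order $\sqrt T$ and above. Our subject is the range below $\sqrt T$.

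We borrow three ideas. The inner loop of `Trim` is the outlier removal of Dunagan and Vempala (2004). Lemma A.1 adapts the parallel repetition argument for interactive proofs (Goldreich, 1999). Subtracting a predicted reward is a standard way to reduce variance (see Wei et al., 2020).

**Tails of the regret.** Fan and Glynn (2021) showed that algorithms optimized for expected regret have heavy tails. Chen et al. (2024) and Bongole et al. (2025) developed lower bounds on regret quantiles. Closest to our lower bound, Ji et al. (2026, Appendix D) showed that in bandits with many optimal arms, algorithms that are nearly optimal in expectation reach regret $\widetilde\Omega(\sqrt T)$ with non-negligible probability. Our hard instances also have many optimal arms. Our bound applies to all algorithms, needs no reward noise, and is matched by a general upper bound.

## 3 Preliminaries

### 3.1 Contextual bandits with heteroscedastic noise

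An *instance* specifies a mean reward $f(x,a)\in[0,1]$ for each context $x$ and each action $a$ in the known action set of $x$. It also specifies a nonempty set $\mathcal P(x,a)$ of admissible laws for the feedback $(r,o)$. Under each such law, the reward $r$ lies in $[0,1]$ and has mean $f(x,a)$. The side observation $o$ may be absent. A *class* is a set of instances.

In round $t\in[T]$, an adversary selects $x_t$ and the agent selects $a_t$. The adversary then selects $P_t\in\mathcal P(x_t,a_t)$, and the agent observes $(r_t,o_t)\sim P_t$. The adversary may use the whole past and its own randomness. With $f^*(x)=\sup_af(x,a)$, set
$$\Delta_t=f^*(x_t)-f(x_t,a_t),\qquad \varepsilon_t=r_t-f(x_t,a_t),\qquad \mathcal R(T)=\sum_{t=1}^T\Delta_t .$$
Let $\sigma_t^2$ be the variance of the reward under $P_t$, and let $\Lambda=\sum_t\sigma_t^2$. The proofs also allow $\sigma_t^2\in[0,1]$ to be any upper bound on this variance that is determined by $(x_t,a_t,P_t)$.

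After rescaling the rewards, this model contains the linear bandits of Xu et al. (2023) with a constant noise range. It also contains general function approximation and episodic reinforcement learning, where an action is a policy and $o$ is a trajectory. All spaces are standard Borel, the problem data and algorithms are Borel, and adversaries may use universally measurable strategies.

### 3.2 Copies of a base algorithm

A *base algorithm* is a rule $\pi(\cdot\mid h,x)$ that maps an observed history and a context to a distribution over actions. Fix the true instance, and let
$$\mathcal R^\lambda=\sum_{t=1}^T\Delta_t\,\mathbb 1\Big\{\sum_{s\le t}\sigma_s^2\le\lambda\Big\}$$
be the regret incurred within a variance budget $\lambda$.

**Assumption 3.1.** There is a nondecreasing function $V:[0,\infty)\to[1,\infty)$ such that $\pi$ satisfies $\mathbb E[\mathcal R^\lambda]\le V(\lambda)$ for every $\lambda$ and every adversary.

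An ordinary expected regret bound is the case of constant $V$. If noiseless rewards are admissible, it suffices that $\mathbb E[\mathcal R(T)]\le V(\lambda)$ whenever $\Lambda\le\lambda$ almost surely. Indeed, an adversary can switch the noise off just before it would exceed the budget. The function $V$ may depend on the instance.

A *scheduler* maintains $m$ copies of $\pi$ with histories $h_1,\dots,h_m$. After seeing $x_t$, it selects an index $I_t$. Copy $I_t$ then *plays*: we draw $a_t\sim\pi(\cdot\mid h_{I_t},x_t)$ with fresh randomness and append the round to $h_{I_t}$ only. For $S\subseteq[m]$, write
$$\mathcal R_S=\sum_t\Delta_t\mathbb 1\{I_t\in S\},\qquad\text{and let}\qquad \overline V=V\Big(\frac1T+\frac{2\Lambda}{\ell}\Big).$$

**Lemma 3.2.** *Under Assumption 3.1, run any scheduler with $m\ge4\ell$. With probability at least $1-\delta/8$, there is a set $S$ of $4\ell$ copies such that $\mathcal R(T)-\mathcal R_S\le3m\overline V$.*

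The proof is in Appendix A. It remains to control $\mathcal R_S$ without knowing $S$. Uniform scheduling gives only $\mathcal R_S=\widetilde{\mathcal O}(1+T/m)$, which leads back to a $\sqrt T$ rate.

## 4 Warm up: boosting without reading the rewards

We first assume that the actions available in any one context have low dimension. Nothing is assumed about how rewards vary across contexts.

**Assumption 4.1.** We have $f^*(x)-f(x,a)=\langle\boldsymbol\psi(x,a),\mathbf w(x)\rangle$, where $\boldsymbol\psi(x,a)\in\mathbb R^K$ is known, $\|\boldsymbol\psi(x,a)\|_2\le1$, and $\|\mathbf w(x)\|_2^2\le K$.

With at most $K$ actions, this holds for the standard basis vectors. For $d$-dimensional linear bandits, it holds with $K=d+1$ and $\boldsymbol\psi(x,\mathbf a)=(1,\mathbf a)/\sqrt2$.

### 4.1 Algorithmic design

A failing copy is dangerous when it favors actions that the other copies avoid. `Trim` excludes such a copy for the current round. Each exclusion shrinks a determinant, which limits how many copies can be excluded.

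---
**Algorithm 1** `Trim`

**Require:** base algorithm $\pi$, and $m=\lceil100K\ell\log(K\ell T)\rceil$

For $t=1,\dots,T$:
1. Observe $x_t$. Set $A\leftarrow[m]$ and $\mathbf u_i\leftarrow\mathbb E_{a\sim\pi(\cdot\mid h_i,x_t)}[\boldsymbol\psi(x_t,a)]$ for all $i$.
2. Write $\mathbf G_A=\mathbf I/(KT^2)+\sum_{j\in A}\mathbf u_j\mathbf u_j^{\mathsf T}$. While some $i\in A$ has $\|\mathbf u_i\|^2_{\mathbf G_A^{-1}}>1/(16\ell)$, remove the smallest such $i$ and recompute $\mathbf G_A$.
3. Draw $I_t$ uniformly from $A$ and let copy $I_t$ play.
---

### 4.2 Regret guarantee and technical challenges

**Theorem 4.2.** *Under Assumptions 3.1 and 4.1, the set $A$ in Algorithm 1 is never empty. With probability at least $1-\delta$,*
$$\mathcal R(T)\le8m\overline V=\mathcal O\big(K\ell\log(K\ell T)\cdot\overline V\big).$$

*Remark 4.3.* For every class with a bounded number of actions, an expected regret bound therefore yields a high-probability bound up to logarithmic factors. This includes instance-dependent and logarithmic bounds. Since the scheduler does not read rewards, the result also applies when the base algorithm sees only side observations.

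*Proof sketch.* Gaps are nonnegative and linear in the features. The stopping rule then forces each remaining copy to account for at most about $1/(16\ell)$ of the round's expected regret. Any $4\ell$ copies account for about a quarter. A multiplicative martingale bound gives $\mathcal R_S\le\mathcal R(T)/2+m$ for all such sets, and Lemma 3.2 concludes. See Appendix B. $\square$

Section 6 shows that the factor $K$ is necessary in general. In linear bandits, however, it would cost an extra factor of $d$. Avoiding this requires comparing the copies by their rewards, although they are observed on different contexts.

## 5 General case: noise-adaptive boosting for arbitrary action sets

### 5.1 Algorithm

---
**Algorithm 2** `BetterHalf`

**Require:** base algorithm $\pi$, and an even integer $m\ge16\ell$

Set $L_i\leftarrow0$ for all $i\in[m]$. For $t=1,\dots,T$:
1. Let $A_t$ be the $m/2$ copies with the smallest scores $L_i$, breaking ties by index.
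2. Observe $x_t$ and choose a baseline $b_t\in[0,1]$.
3. Draw $I_t$ uniformly from $A_t$ and let copy $I_t$ play.
4. For each $i\in A_t$, set $L_i\leftarrow L_i+\big(\mathbb 1\{I_t=i\}-2/m\big)(b_t-r_t)$.
---

**Centered scores.** The coefficient in Step 4 has conditional mean zero. Hence the unknown optimal value $f^*(x_t)$ adds no drift to the scores, however the contexts are chosen.

**Ranking in place of elimination.** A copy that falls behind may be exploring, and we do not know how much exploration is normal. The algorithm therefore suspends copies by rank and never discards them. It needs no threshold and no knowledge of $V$ or $\Lambda$.

**The baseline.** The fluctuations of the scores depend on the noise and on
$$\mathcal E=\sum_{t=1}^T\big(b_t-f^*(x_t)\big)^2 .$$
Suppose that an online regression method, trained on all past rounds, provides predictors $\widehat f_t$ with values in $[0,1]$ and always satisfies
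$$\sum_t\big(\widehat f_t(x_t,a_t)-r_t\big)^2\le\sum_t\varepsilon_t^2+\rho .\tag{5.1}$$
Exponential weights gives $\rho=2\log|\mathcal F|$ for a finite class $\mathcal F\ni f$. The clipped Vovk–Azoury–Warmuth forecaster gives $\rho=\mathcal O(d\log T)$ for linear bandits (Cesa-Bianchi and Lugosi, 2006, Sections 3.3 and 11.8).

The *rehearsal baseline* is $b_t=\widehat f_t(x_t,a_t')$, where $a_t'$ is drawn independently from a uniformly random copy in $A_t$. The action $a_t'$ is neither played nor recorded.

### 5.2 Regret analysis

**Theorem 5.1.** *Under Assumption 3.1, for any choice of baselines, Algorithm 2 satisfies with probability at least $1-\delta$*
$$\mathcal R(T)\lesssim m\overline V+\sqrt{\ell\log(m/\ell)\cdot\min\Big\{\Lambda+\mathcal E,\ \frac{\ell T}{m}\Big\}} .$$

**Corollary 5.2.** *Under Assumption 3.1 and (5.1), run Algorithm 2 with $m=16\ell$ and the rehearsal baseline. With probability at least $1-\delta$,*
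$$\mathcal R(T)\lesssim\ell\,V\Big(\frac1T+\frac{2\Lambda}{\ell}\Big)+\sqrt{\ell(\Lambda+\rho)} .$$

*Remark 5.3.* If $V(\lambda)=C(1+\sqrt\lambda)$, the bound is $\mathcal O\big(C(\ell+\sqrt{\ell\Lambda})+\sqrt{\ell\rho}\big)$, where $\Lambda$ is the realized total variance. Applied to the expected bound for `LinVDTS` (Xu et al., 2023, Theorem 4.1), it gives $\widetilde{\mathcal O}(d^{3/2}(1+\sqrt\Lambda))$ with high probability. If the base algorithm is TS, the wrapped algorithm still acts greedily on one sampled parameter. Each round uses two posterior samples and one regression update.

*Proof sketch.* At least $m/4$ suspended copies lie outside the exceptional set $S$ of Lemma 3.2. Their average score is $\mathcal O(\overline V+\sqrt{(\Lambda+\mathcal E)/m})$. Only copies with smaller scores can move, so this caps every score. The total score of $S$ is at least $\mathcal R_S-\mathcal R(T)/2$, up to a martingale term, and the cap then bounds $\mathcal R_S$. For the corollary, $a_t'$ and $a_t$ have the same conditional law, which gives $\mathcal E\lesssim\rho+\Lambda+\mathcal R(T)+\ell$. See Appendix C. $\square$

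## 6 Lower bound: the exact price of high probability

**Theorem 6.1.** *There is a universal $c>0$ with the following property. Let $V\ge96$, and let $q\ge2$ be an integer with $q^3V^2\le cT/\log^2T$. Then there is a class such that:*

1. *one algorithm has expected regret at most $V$ on every instance, for all contexts and all reward noise;*
2. *every algorithm has, on some instance and against some adversary with $\Lambda=0$,*
$$\mathbb P\big(\mathcal R(T)\ge cqV\big)\ge\frac{c}{q\log q}.$$

*The class can be chosen to have no side observations, and then the contexts in part 2 are fixed in advance. Alternatively, it can be chosen to have side observations and at most $q+3$ actions per context.*

*Proof sketch.* About one arm in $V$ is live, and the others pay nothing. Most live arms are optimal, and a few are slightly flawed. Finding one live arm and keeping it is good in expectation. An unknown context-dependent offset hides the flaws, so protecting the tail requires spreading play over many live arms. Each of them costs about $V$ to find. See Appendix D. $\square$

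For a class, consider the infimum of all $B$ for which some algorithm guarantees $\mathbb P(\mathcal R(T)>B)\le\delta$ on every instance and against every adversary. Let $\Phi(V,K,T,\delta)$ be the supremum of this quantity over classes that have at most $K$ actions per context and admit worst-case expected regret at most $V$.

**Theorem 6.2.** *For $96\le V\le T$, $2\le K\le\infty$ and $\delta\le1/4$,*
$$\Phi(V,K,T,\delta)=\widetilde\Theta\Big(\min\big\{V/\delta,\ KV,\ V+(VT)^{1/3}\big\}\Big).$$

*Remark 6.3.* Take $V=96$, $K=\infty$ and $\delta=1/T$. There is then a contextual bandit problem without side observations whose expected regret is constant at every noise level, but whose high-probability regret is $\widetilde\Theta(T^{1/3})$ even without noise. So the tension noticed by Xu et al. (2023) can be real, and the dependence on $\rho$ in Corollary 5.2 cannot be dropped. Its worst-case size is a cube root of $T$.

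## 7 Conclusion and future work

We determined, up to logarithmic factors, how much an expected regret bound implies about high-probability regret in stochastic contextual bandits. Noise adaptivity survives whenever the actions are few or the rewards are learnable online, and it can fail polynomially otherwise.

Our proof that the term $KV$ is optimal uses side observations. We do not know whether reward-only feedback permits a better dependence on $K$. It would also be interesting to treat base algorithms that are guaranteed only against oblivious contexts.

## A Analysis of interleaved copies

### A.1 Clarification of notation

A *record* is a list of at most $T$ tuples $(x,a,P,r,o)$. We use $h_i$ also for the record of copy $i$, with the understanding that $\pi$ does not see the laws $P$. For the fixed instance, $\mathcal R^\lambda(h)$ is a function of the record and does not decrease when the record is extended.

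### A.2 Proof of a supporting lemma

The adversary and the scheduler make the copies dependent. The next lemma replaces independence.

**Lemma A.1.** *Let $\phi\ge0$ be a bounded Borel function of a record that does not decrease under extension. Suppose that the final record of $\pi$, run alone, satisfies $\mathbb E\phi\le C$ against every adversary. Then the final records under any scheduler satisfy $\mathbb E\prod_{i=1}^m\phi(h_i)\le C^m$.*

*Proof.* Put $W=\phi$ on records of length $T$. On shorter records, put
$$W(h)=\sup_x\int\sup_{P\in\mathcal P(x,a)}\Big[\int W\big(h,(x,a,P,r,o)\big)\,P(dr,do)\Big]\pi(da\mid h,x).$$
This is the Bellman recursion for the adversary's finite-horizon Borel control problem. Its solution is universally measurable and equals the optimal value (Bertsekas and Shreve, 1978, Chapter 8), so $W(\emptyset)\le C$. Backward induction gives $W\ge\phi$.

In each round of the scheduled process, only $h_{I_t}$ changes. Condition on everything up to the choice of $I_t$. By the recursion, the expected new value of $W(h_{I_t})$ is at most its old value. Thus $\prod_iW(h_i)$ is a supermartingale that starts at $W(\emptyset)^m\le C^m$. $\square$

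### A.3 Proof of Lemma 3.2

Fix $\lambda$, let $B=mV(\lambda)/\ell$, and take $\phi=\exp(\min\{\mathcal R^\lambda/B,1\})$. Since $e^y\le1+2y$ on $[0,1]$, Assumption 3.1 gives $\mathbb E\phi\le1+2\ell/m$. Lemma A.1 then gives $\mathbb E\prod_i\phi(h_i)\le e^{2\ell}$. By Markov's inequality, with probability at least $1-e^{-\ell}$,
$$\sum_{i=1}^m\min\{\mathcal R^\lambda(h_i)/B,\,1\}\le3\ell.\tag{A.1}$$
With probability at least $1-Je^{-\ell}\ge1-\delta/8$, this holds for every $\lambda\in\{2^j/T:0\le j<J\}$.

The largest grid point is at least $T\ge\Lambda$. Choose the smallest grid point $\lambda\ge\Lambda/\ell$, so that $V(\lambda)\le\overline V$. At most $\ell$ copies have total variance above $\lambda$. By (A.1), at most $3\ell$ copies have $\mathcal R^\lambda(h_i)\ge B$. Let $S$ be a set of size $4\ell$ containing both groups. Each copy outside $S$ has regret $\mathcal R^\lambda(h_i)<B$. By (A.1), these regrets sum to at most $3\ell B\le3m\overline V$. $\square$

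## B Regret analysis of Algorithm 1

### B.1 Clarification of notation

Let $\mathbb E_t$ denote expectation given everything before the draw of $I_t$. In a fixed round, $g_i=\langle\mathbf u_i,\mathbf w(x_t)\rangle\ge0$ is the expected gap of copy $i$.

Put $y=K\ell T$. Since $\ell\ge5$, we have $y\ge10$ and $\log y\le y/4$. Hence
$$1+mT^2\le26K\ell\,yT^2\le y^4.\tag{B.1}$$

### B.2 Proof of a supporting lemma

**Lemma B.1.** *After Step 2, the set $A$ is nonempty and*
$$\max_{i\in A}g_i\le\frac1{16\ell}\sum_{j\in A}g_j+\frac1T .$$

*Proof.* Removing $i$ multiplies $\det\mathbf G_A$ by $1-\|\mathbf u_i\|^2_{\mathbf G_A^{-1}}<e^{-1/(16\ell)}$. By the arithmetic–geometric mean inequality, the determinant is initially at most $(1/(KT^2)+m/K)^K$. It is always at least $(KT^2)^{-K}$. By (B.1), the number of removals is therefore at most
$$16K\ell\log(1+mT^2)\le64K\ell\log y<m .$$

Let $g=\max_{i\in A}g_i$. The Cauchy–Schwarz inequality, the stopping rule and $g_j\ge0$ give
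$$g^2\le\frac{\|\mathbf w(x_t)\|^2_{\mathbf G_A}}{16\ell}\le\frac1{T^2}+\frac{g}{16\ell}\sum_{j\in A}g_j .$$
The claim follows because $g^2\le\alpha^2+\beta g$ implies $g\le\alpha+\beta$ for $\alpha,\beta\ge0$. $\square$

### B.3 Proof of Theorem 4.2

Fix $S$ with $|S|=4\ell$. By Lemma B.1,
$$\mathbb E_t[\Delta_t\mathbb 1\{I_t\in S\}]=\frac1{|A|}\sum_{i\in S\cap A}g_i\le\frac14\mathbb E_t\Delta_t+\frac{4\ell}T .$$
Let $X_t=\Delta_t(\mathbb 1\{I_t\in S\}-1/2)$. Then $|X_t|\le1/2$ and $X_t^2\le\Delta_t/4$, so
$$\mathbb E_te^{X_t}\le1+\mathbb E_tX_t+\mathbb E_tX_t^2\le1+4\ell/T .$$
It follows that $\mathbb E\exp(\mathcal R_S-\mathcal R(T)/2)\le e^{4\ell}$.

Apply Markov's inequality and a union bound over at most $m^{4\ell}$ sets. With probability at least $1-e^{-\ell}$, every such $S$ satisfies
$$\mathcal R_S-\mathcal R(T)/2\le5\ell+4\ell\log m\le m,$$
where we used $\log m\le4\log y$. For the set in Lemma 3.2, this gives $\mathcal R(T)\le3m\overline V+\mathcal R(T)/2+m$. Since $\overline V\ge1$, the theorem follows. $\square$

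## C Regret analysis of Algorithm 2

### C.1 Clarification of notation

Let $\xi_t=b_t-f^*(x_t)$ and $Q=\Lambda+\mathcal E\le2T$. For nonempty $S\subseteq[m]$, define
$$c_{t,S}=\mathbb 1\{I_t\in S\}-\frac{2|S\cap A_t|}m,\qquad N_S(t)=\sum_{s\le t}c_{s,S}(\xi_s-\varepsilon_s),$$
$$u_S=\ell+|S|\log\frac{2em}{|S|},\qquad Q_S=\min\Big\{Q,\frac{4|S|T}m\Big\}.$$
The function $k\mapsto k\log(2em/k)$ increases on $[1,m]$, so $u_S\le2m$.

Let $L_S(t)$ be the total score of $S$ after round $t$. Since $b_s-r_s=\Delta_s+\xi_s-\varepsilon_s$,
$$L_S(t)=\sum_{s\le t}c_{s,S}\Delta_s+N_S(t).\tag{C.1}$$

### C.2 Proof of a supporting lemma

**Lemma C.1.** *With probability at least $1-\delta/2$, all nonempty $S$ and all $t\le T$ satisfy*
$$|N_S(t)|\le3\sqrt{u_SQ_S}+2u_S .$$

*Proof.* Fix $S$ and $|\eta|\le1/2$. Just before $I_t$ is drawn, $\xi_t$ is determined. At that point $c_{t,S}\in[-1,1]$ has mean zero and second moment at most $2|S|/m$. Once $I_t,a_t,P_t$ are also given, $\varepsilon_t\in[-1,1]$ has mean zero and variance at most $\sigma_t^2$. Applying Lemma E.1(i) at these two stages shows that
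$$\exp\Big(\eta N_S(t)-\eta^2\sum_{s\le t}(\xi_s^2+\sigma_s^2)\Big)$$
is a supermartingale.

The whole increment of $N_S$ is centered, is bounded by $2$, and has conditional second moment at most $4|S|/m$. Hence $\exp(\eta N_S(t)-4\eta^2|S|t/m)$ is also a supermartingale.

Apply Ville's maximal inequality to both processes, with $\eta=\pm2^{-j}$ and $j\in[J]$. Except with probability $4Je^{-u_S}$, all $t$ satisfy
$$|N_S(t)|\le\min_{j\in[J]}\big(2^{-j}Q_S+2^ju_S\big).$$
If $Q_S\le4u_S$, take $j=1$. Otherwise take $2^{-j}\in[\sqrt{u_S/Q_S},\,2\sqrt{u_S/Q_S})$, which has $j\in[J]$ because $Q_S\le2T$. Both choices give the claimed bound.

Finally, $\binom mk\le(em/k)^k$ implies $\sum_Se^{-u_S}\le e^{-\ell}\sum_{k\ge1}2^{-k}=e^{-\ell}$. The total failure probability is at most $4Je^{-\ell}\le\delta/2$. $\square$

### C.3 Proof of Theorem 5.1

Work on the events of Lemmas 3.2 and C.1, and let $S$ be the exceptional set. Every $|N_D(t)|$ is at most $\Gamma=3\sqrt{2mQ}+4m$.

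In round $t$, the set $D=[m]\setminus(A_t\cup S)$ has at least $m/2-4\ell\ge m/4$ members. By (C.1) and $\Delta_s\ge0$,
$$L_D(t-1)\le\mathcal R_D+\Gamma\le3m\overline V+\Gamma .$$
Each score in $A_t$ is at most each score in $D$, and hence at most $12\overline V+4\Gamma/m$. A score changes only when its copy is in $A_t$, and then by at most $1$. Therefore every final score is at most
$$M=12\overline V+4\Gamma/m+1\lesssim\overline V+\sqrt{Q/m}.$$

Since $2|S|/m\le1/2$, equation (C.1) gives
$$4\ell M\ge L_S(T)\ge\mathcal R_S-\mathcal R(T)/2-|N_S(T)| .$$
Combining this with $\mathcal R(T)\le3m\overline V+\mathcal R_S$ yields
$$\mathcal R(T)\le6m\overline V+8\ell M+2|N_S(T)|\lesssim m\overline V+\ell\sqrt{Q/m}+\sqrt{u_SQ_S}.$$
Here $u_S\lesssim\ell\log(m/\ell)$ and $Q_S=\min\{Q,16\ell T/m\}$. Moreover, $\ell^2Q/m\le\ell\min\{Q,2\ell T/m\}$. This proves the theorem, with failure probability at most $5\delta/8$. $\square$

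### C.4 Proof of Corollary 5.2

Let $\widetilde\xi_t=\widehat f_t(x_t,a_t)-f^*(x_t)$. Given the past and $x_t$, the variables $\xi_t^2,\widetilde\xi_t^2\in[0,1]$ have the same law. Three applications of Lemma E.1(ii) show that, except with probability $3e^{-\ell}\le\delta/8$,
$$\mathcal E\le4\sum_t\widetilde\xi_t^2+5\ell,\qquad\sum_t\varepsilon_t^2\le2\Lambda+\ell .$$
We have $\widetilde\xi_t=(\widehat f_t(x_t,a_t)-r_t)+\varepsilon_t-\Delta_t$. By (5.1) and $\Delta_t^2\le\Delta_t$,
$$\sum_t\widetilde\xi_t^2\le3\Big(\rho+2\sum_t\varepsilon_t^2+\mathcal R(T)\Big).$$
The bound of Appendix C.3 with $m=16\ell$ now gives
$$\mathcal R(T)\lesssim\ell\overline V+\sqrt{\ell(\Lambda+\rho+\mathcal R(T)+\ell)} .$$
Solving this inequality for $\mathcal R(T)$ completes the proof. $\square$

## D Proofs of the lower bounds

### D.1 The two classes

Let $v=V/12\ge8$, and let $N$ be a large integer, fixed below. All reward laws on $[0,1]$ with the correct mean are admissible.

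**The class without side observations.** The contexts are $x\in[T]$ and the arms are $j\in[N]$. An instance consists of an offset $\beta:[T]\to[1/2,1]$, a set $D\subseteq[N]$ of *live* arms, and gaps $g_j\in[0,1/4]$ for $j\in D$. We require
$$|D|\ge\frac N{2v},\qquad\min_{j\in D}g_j=0,\qquad\frac1{|D|}\sum_{j\in D}g_j\le\frac vT.\tag{D.1}$$
The mean reward is $f(x,j)=\beta(x)-g_j$ for $j\in D$, and $0$ otherwise.

**The class with $q+3$ actions.** The contexts are pairs $(x,U)$, where $x\in[T]$, $U\subseteq[N]$ and $|U|\le q$. An instance consists of the same data and a sign $s(x,U)$ for each context. The actions in context $(x,U)$ are:

- the arms $j\in U$, with mean reward $f(x,j)$;
- two *guesses*, $+$ and $-$, of which $s(x,U)$ has mean reward $\beta(x)$ and the other has mean reward $0$;
- a *draw*, with reward $0$.

The side observation of a draw is a uniformly random $j\in[N]$ and whether it is live. If it is live, the observation also contains $s(x',U')$ for all contexts with $j\notin U'$. Other actions give no side observation.

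In both classes, the optimal mean reward is $\beta(x)$.

**Lemma D.1.** *Each class admits an algorithm with expected regret at most $V$.*

*Proof.* In the first class, play uniformly random arms until a reward is positive, and then keep that arm. An arm that is not live always pays $0$. A live arm pays a positive reward with probability at least its mean, which is at least $1/4$. The search therefore lasts at most $4N/|D|\le8v$ rounds in expectation.

Each search round tries a given arm with probability $1/N$, so that arm is kept with probability at most $4/|D|$. By (D.1), the expected regret is at most $8v+4v=V$.

In the second class, draw until a live arm $j$ appears. Afterwards play $j$ if $j\in U$, and otherwise make the correct guess, which the draw revealed. The arm $j$ is uniform on $D$, so the expected regret is at most $2v+v\le V$. $\square$

### D.2 Proof of Theorem 6.1

Part 1 is Lemma D.1. We prove part 2 for both classes at once. For small $c$, the hypothesis forces $T$ to be large.

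**A random instance.** Let $\tau=(96\log T)^{-1/2}$ and $\beta(t)=3/4+\tau Z_t$, where the $Z_t$ are independent standard Gaussians. Each arm is live independently with probability $1/v$, and the signs are independent and uniform.

Under the *null prior*, all gaps are $0$. Under the *prior of level* $h$, for an integer $T/(16q)<h\le T$, each live arm is independently *flawed* with probability $p$. Flawed arms have gap $\gamma$ and the other live arms have gap $0$, where
$$\gamma=\frac{qv}h\le\frac{16q^2v}T\le\frac14,\qquad p=\frac h{2qT}\le\frac1{2q},\qquad p\gamma=\frac v{2T}.$$

The offset leaves $[1/2,1]$ with probability at most $2T\exp(-1/(32\tau^2))=2T^{-2}$. By the law of large numbers, we can fix $N$ so that (D.1) fails with probability at most $T^{-2}$ under each of these finitely many priors. Thus the random instance lies outside the class with probability at most $3T^{-2}$. Fix any algorithm, and extend it arbitrarily to feedback that cannot occur within the class.

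**The adversary.** Rewards equal their means. A live arm is *discovered* when it is first played or drawn. The context in round $t$ is $t$ in the first class. In the second class it is $(t,U_t)$, where $U_t$ contains the arms discovered so far, up to the first $q$. We consider the interaction only up to the $(q+1)$-st discovery. Until then, no observation has revealed $s(t,U_t)$ before round $t$.

Call a round a *search* if the action is not a previously discovered arm. Call it *wasted* if the action is a non-live arm, a wrong guess or a draw. Given the past and the action, a search is wasted with probability at least $1/2$, and it makes a discovery with probability at most $1/v$. For instances in the class, a wasted round has regret at least $1/2$.

**Step 1: the algorithm wastes many rounds or relies on few arms.** Let $\mathbb P_0$ be the law under the null prior, and put $z=\lceil qv/32\rceil\le qv/16$. Stop after the $z$-th wasted round, the $(q+1)$-st discovery, or round $T$, whichever comes first.

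The expected number of searches up to this time is at most $2z$, and the expected number of discoveries is at most $2z/v$. By Markov's inequality, more than $q$ discoveries occur with probability at most $2z/(qv)\le1/8$. More than $T/2$ searches occur with probability at most $4z/T\le1/8$.

Suppose that $z$ wasted rounds occur with probability at least $1/2$. Then some instance in the class has regret at least $qv/64$ with probability at least $1/2-3T^{-2}$, and we are done.

Otherwise, none of these three events occurs with probability at least $1/4$. For $k\in[q]$, let $n_k$ count the plays of the $k$-th discovered arm before the $(q+1)$-st discovery, with $n_k=0$ if there is no such arm. We obtain
$$\sum_{k=1}^q\mathbb E_0[n_k]\ge T/8 .$$

**Step 2: choosing the level.** Let $\kappa(h)=\sum_{k=1}^q\mathbb P_0(n_k\ge h)\le q$. Then $\sum_{h=1}^T\kappa(h)\ge T/8$, and the terms with $h\le T/(16q)$ contribute at most $T/16$. Over the remaining terms, $\sum1/h\le H:=1+\log(16q)$. Hence some integer $h\in(T/(16q),T]$ satisfies
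$$h\,\kappa(h)\ge\frac T{16H}.\tag{D.2}$$
From now on, use the prior of this level.

**Step 3: a single flaw goes unnoticed.** We may generate the flaw indicators in order of discovery, as an independent Bernoulli sequence $\chi_1,\chi_2,\dots$. Since $Z_t$ is independent of the past and of $a_t$, we may also let the $i$-th play of the $k$-th discovered arm use entry $Z_{k,i}$ of an independent Gaussian array.

Let $F_k$ be the event that $\chi_k=1$ and $\chi_{k'}=0$ for all other $k'\le q$. These events are disjoint, and each has probability $p(1-p)^{q-1}\ge p/2$.

Given $F_k$, the interaction is the null interaction with row $k$ of the array shifted by $-\gamma/\tau$. The event $\{n_k\ge h\}$ depends on this row only through its first $h$ entries. Therefore
$$\mathbb P(n_k\ge h\mid F_k)=\mathbb E_0\big[e^{-\mu Y_k-\mu^2/2}\,\mathbb 1\{n_k\ge h\}\big],$$
where $\mu=\gamma\sqrt h/\tau$, and $Y_k=h^{-1/2}\sum_{i\le h}Z_{k,i}$ is standard Gaussian under $\mathbb P_0$. For small $c$,
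$$\mu^2=\frac{q^2v^2}{h\tau^2}\le\frac{1536\,q^3v^2\log T}T\le\frac1{16\log T}.$$
On the event $Y_k\le2\sqrt{\log T}$, the likelihood ratio is thus at least $1/2$. This event fails with probability at most $T^{-2}$, so
$$\mathbb P(n_k\ge h\mid F_k)\ge\tfrac12\big(\mathbb P_0(n_k\ge h)-T^{-2}\big).$$

**Step 4: conclusion.** On $F_k\cap\{n_k\ge h\}$, an instance in the class has regret at least $\gamma h=qv$. Sum over $k$ and use (D.2). The probability that the instance is in the class and $\mathcal R(T)\ge qv$ is at least
$$\frac p4\big(\kappa(h)-qT^{-2}\big)-3T^{-2}\ge\frac1{128\,qH}-4T^{-2}\ge\frac c{q\log q},$$
again for small $c$. Some fixed instance in the class therefore satisfies the bound. $\square$

### D.3 Proof of Theorem 6.2

**Upper bound.** Markov's inequality gives $V/\delta$. Theorem 4.2 gives $\widetilde{\mathcal O}(KV)$ when $K\le T$, and for $K>T$ we have $\mathcal R(T)\le T\le KV$. Finally, apply Theorem 5.1 with $b_t=0$ and the smallest even $m\ge\max\{16\ell,(T/V^2)^{1/3}\}$. This gives
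$$\mathcal R(T)=\widetilde{\mathcal O}\big(mV+\sqrt{T/m}\big)=\widetilde{\mathcal O}\big(V+(VT)^{1/3}\big).$$

**Lower bound.** With $c$ from Theorem 6.1, let
$$q=\Big\lfloor\min\Big\{K-3,\ \frac c{2\delta\log T},\ \Big(\frac{cT}{V^2\log^2T}\Big)^{1/3}\Big\}\Big\rfloor .$$
The minimum in Theorem 6.2 is $\widetilde{\mathcal O}(\max\{q,1\}V)$. If $q\ge2$, then $q\le T$ gives $c/(q\log q)\ge2\delta$. Theorem 6.1 then yields $\Phi\ge cqV$.

If $q<2$, it suffices to prove $\Phi\ge\lfloor V\rfloor/2$. Take $\lfloor V\rfloor$ contexts with two arms each, one paying $1$ and the other $0$. One visit identifies the better arm, so regret at most $V$ is attainable. Now choose the better arms independently and uniformly, and show each context once. Every algorithm makes a $\mathrm{Binomial}(\lfloor V\rfloor,1/2)$ number of mistakes in these rounds. This number is at least $\lfloor V\rfloor/2$ with probability at least $1/2>\delta$. $\square$

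## E Auxiliary lemma

**Lemma E.1.** *(i) If $\mathbb EX=0$ and $|X|\le1$, then $\mathbb Ee^X\le\exp(\mathbb EX^2)$.*

*(ii) Let $Y_t\in[0,1]$ be adapted, with conditional means $\overline Y_t$. Each of the following holds with probability at least $1-e^{-\ell}$:*
$$\sum_tY_t\le2\sum_t\overline Y_t+\ell,\qquad\sum_t\overline Y_t\le2\sum_tY_t+2\ell .$$

*Proof.* Part (i) follows from $e^y\le1+y+y^2$ on $[-1,1]$. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\sum_t(Y_t-2\overline Y_t)$ and $\exp\sum_t(\overline Y_t/2-Y_t)$ have expectation at most $1$. Markov's inequality gives (ii). $\square$
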